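# Approximating the neighbor distance for private association studies at multi-allelic loci

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** The neighbor method selects disease-associated loci in a differentially private way by counting the participants who must change before a locus gains or loses significance. For the allelic test at a SNP with two alleles, this count can be found in constant time. The same test is applied to haplotypes, tandem repeats and HLA genes, which have many alleles. We ask how well the count can be computed there.

**Results:** When the number of alleles $k$ and the significance threshold are part of the input, the neighbor distance is NP-hard to compute. For every fixed $\eta>0$ we give a polynomial time score of sensitivity one that approximates the distance of a non-significant locus within a factor $\sqrt2+\eta$. This bound assumes that some allele is absent from the cases and another from the controls; otherwise there is an additive term of at most $2N/k$, for $N$ participants. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the factor $\sqrt2$ is optimal. Under the same assumptions it is also the worst-case factor by which polynomial time increases the privacy budget needed for a given false positive guarantee. For significant loci the corresponding optimal approximation factor is 2, although the error is at most $6k$ when the cohorts have equal size.

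**Availability and implementation:** The results are theoretical, and no software is provided.

**Supplementary information:** Proofs are in the Supplementary Materials, which follow the references.

## 1 Introduction

Summary statistics from a genome-wide association study (GWAS) can reveal who took part in it (Homer *et al.*, 2008). Differential privacy limits such disclosures, and the neighbor method of Johnson and Shmatikov (2013) is one of its more accurate tools in this setting. The method scores a locus by its neighbor distance, the number of participants whose genotypes must be changed to reverse the outcome of the test. Simmons and Berger (2016) made it practical by computing this distance exactly, in constant time, for the allelic test at a two-allele SNP.

Their algorithm has to deal with a peculiarity of the allelic test: the statistic counts allele copies, while privacy counts people, and each person carries two copies. With two alleles this leads to a piecewise linear cost and a parity correction. Many loci, however, have a large number of alleles (Sham and Curtis, 1995). There a genotype is an edge joining two alleles, a cohort is a graph, and the test sees only the degrees.

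Here we determine how much harder this makes the neighbor distance. A simple argument shows that ignoring the pairing of copies loses at most a factor of 2. For a locus that is not significant, and that has an allele missing from each cohort, the right factor turns out to be $\sqrt2$, subject to a standard complexity hypothesis.

### 1.1 Previous work

After Johnson and Shmatikov (2013), the neighbor distance was approximated heuristically by Yu *et al.* (2014) and computed under the assumption of public controls by Yu and Ji (2014). Simmons and Berger (2016) removed that assumption, and Yamamoto and Shibuya (2021) gave an exact algorithm for the transmission disequilibrium test. These algorithms concern two-allele markers. We know of no earlier approximation guarantee or hardness result for the neighbor distance of the multi-allelic test.

Similar distances appear in the inverse sensitivity mechanism (Asi and Duchi, 2020) and in robustness auditing (Broderick *et al.*, 2020; Moitra and Rohatgi, 2022). Replacing such a distance by a convex relaxation of low sensitivity is an idea of Hopkins *et al.* (2022, 2023). Georgiev and Hopkins (2022) used the robustness of private algorithms to obtain computational lower bounds. Small-set expansion has been a source of hardness in robust statistics (Hardt and Moitra, 2013; Hopkins and Li, 2019).

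We also borrow several tools from optimization:

- the hierarchy of Sherali and Adams (1990), with conditioning as in work on knapsack (Karlin *et al.*, 2011);
- monotone couplings for submodular costs (see Bach, 2019);
- rounding from a mixture of two solutions (Jain and Vazirani, 2001).

Convex functions of degree sequences were studied by Apollonio and Sebő (2009). The factor 2 hardness of minimizing the number of edges touching a vertex set, which underlies our factor 2 lower bounds, is due to Gandhi and Kortsarz (2015).

## 2 Our contributions

Our main contribution is a score for non-significant loci that has sensitivity one and approximates the neighbor distance within $\sqrt2+\eta$, up to an additive term that vanishes when each cohort misses a different allele. It is obtained in three steps: (i) writing the distance as a trimmed least squares problem; (ii) relaxing this problem to a linear program; and (iii) rounding the relaxation, using deletions from both cohorts.

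We then prove that the factor $\sqrt2$ is optimal under the Small-Set Expansion Hypothesis. Under the same hypothesis the optimal factor is 2 for significant loci, and also when the controls are public. Thus protecting the controls, which was the obstacle in the two-allele problem, makes the distance to significance easier to approximate.

Finally, we turn these bounds into matching bounds on the privacy budget of polynomial time tests.

## 3 Methods

### 3.1 Differential privacy

A database $D$ lists the genotypes at one locus of $R\ge1$ cases and $S\ge1$ controls, and $N=R+S$. A genotype consists of two allele *copies* from a catalogue of $k\ge2$ alleles. The catalogue, $R$ and $S$ are public, and the catalogue may contain alleles that nobody in the study carries.

Two databases are neighbors if they differ in the genotype of one participant. A randomized algorithm is $\epsilon$-differentially private if, between neighbors, the probability of any event changes by a factor of at most $e^\epsilon$. A function has sensitivity one if it changes by at most 1 between neighbors. Adding Laplace noise of scale $1/\epsilon$ to such a function is $\epsilon$-differentially private (Dwork *et al.*, 2006).

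### 3.2 Allelic test statistic

Let $x_a$ and $y_a$ be the numbers of copies of allele $a$ among cases and controls, and let $n_a=x_a+y_a$. The allelic test statistic is

$$Y(D)=\sum_{a:\,n_a>0}\frac{(Sx_a-Ry_a)^2}{RS\,n_a}.$$

For $k=2$ this is the statistic of Simmons and Berger (2016). Put $h(x,y)=xy/(x+y)$, with $h(0,0)=0$. Since $(Sx-Ry)^2=(S^2x+R^2y)(x+y)-N^2xy$, we have

$$Y(D)=2N-\frac{N^2}{RS}W(D),\qquad\text{where } W(D)=\sum_a h(x_a,y_a).$$

Given a public rational threshold $\omega\in(0,2N]$, we call $D$ *significant* if $Y(D)\ge\omega$. Equivalently, $W(D)\le w$, where $w=RS(2N-\omega)/N^2$.

### 3.3 Neighbor distance

The neighbor distance $d(D)$ is the least number of participants whose genotypes must be changed to turn a significant $D$ into a non-significant one, or the reverse. An arbitrary approximation of $d$ need not have low sensitivity, so we ask for more.

**Definition 1.** A *surrogate* is an integer valued function $u$ with $1\le u\le d$ that changes by at most 1 between neighbors of the same significance status. Its *signed score* is $u(D)$ if $D$ is significant and $1-u(D)$ otherwise.

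Neighbors of opposite status both have $d=1$, so their signed scores are 1 and 0. Hence every signed score has sensitivity one, and it can replace the exact distance in the neighbor method without affecting privacy. The maximum of two surrogates is a surrogate.

The simplest example ignores the pairing of copies. Let $d_1(D)$ be the least number of allele copies that must be changed to reverse the status of $D$, and set $u_1=\lceil d_1/2\rceil$.

### 3.4 Trimmed least squares

Give each allele a *label* $s_a\in[0,1]$. The *loss* of a copy of $a$ is $s_a^2$ in a case and $(1-s_a)^2$ in a control. Let $\ell_e(s)\in[0,2]$ be the total loss of the two copies of participant $e$. For a set $F$ of participants, define

$$L(F,s)=\sum_{e\notin F}\ell_e(s).$$

The *natural label* of counts $(x,y)$ is $c=y/(x+y)$, or 0 if both counts vanish. Completing the square gives

$$xs^2+y(1-s)^2=h(x,y)+(x+y)(s-c)^2.\tag{1}$$

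Thus deleting the participants in $F$ leaves $W(D\setminus F)=\min_sL(F,s)$. All natural labels lie in the set $\mathcal Q$ of fractions in $[0,1]$ with denominator at most $2N$.

For non-significant $D$, define

$$d_0(D)=\min\{|F|:W(D\setminus F)\le w\},\qquad \mu(D)=\min_{a\ne b}\,(y_a+x_b).$$

Lemma S1 shows that $d_0\le d\le d_0+\mu$. Averaging over pairs gives $\mu\le2N/k$. Moreover, $\mu=0$ exactly when one allele is absent from the controls and another from the cases. This holds, for instance, if two alleles in the catalogue are unobserved.

### 3.5 Relaxed neighbor distance

For non-significant loci we relax $d_0$. Fix $\eta\in(0,1]$, and put $\gamma=\eta/50$ and $r=\lceil2\gamma^{-4}\rceil$. The variables are a label $s_a\in\mathcal Q$ for each allele and a deletion indicator $z_e\in\{0,1\}$ for each participant.

A *pseudo-distribution* assigns a probability distribution to every set of at most $r+3$ variables, with consistent marginals. A *condition* is an assignment to at most $r$ variables that has positive probability; it may be empty. The pseudo-distribution is *$t$-feasible* if, for every condition $\alpha$,

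$$\sum_e\mathbb E[z_e\mid\alpha]\le t,\qquad \sum_e\mathbb E[(1-z_e)\ell_e(s)\mid\alpha]\le w.\tag{2}$$

Each summand involves at most three further variables, so it is well defined. After multiplication by $\Pr[\alpha]$, the constraints are linear. Let $u_2(D)$ be the least integer $t$ for which a $t$-feasible pseudo-distribution exists.

For significant loci a much smaller program suffices. For real $x,y\ge0$ put

$$\hat h(x,y)=\min_{s\in\mathcal Q}\,\big(xs^2+y(1-s)^2\big).$$

Let $u_3(D)$ be the least integer $t$ for which there are $z\in[0,1]^N$ and real vectors $x',y'$ with these properties:

- $\sum_e z_e\le t$;
- $x'$ and $y'$ sum to $2R$ and $2S$;
- $x'$ and $y'$ dominate the counts that remain when each participant $e$ has weight $1-z_e$;
- $\sum_a\hat h(x'_a,y'_a)>w$.

For each $t$, maximizing the last sum is a linear program.

**Algorithm 1.** Calculates a surrogate for the neighbor distance

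```
Require: Database D, threshold ω, accuracy η.
Ensure: The value u(D) of a surrogate u.
  Compute u1(D) by dynamic programming (Section S4).
  if Y(D) < ω then
    return max(u1(D), u2(D))
  else
    return max(u1(D), u3(D))
  end if
```

**Theorem 1.** Algorithm 1 computes a surrogate $u$ in time $(kN)^{O(\eta^{-4})}$ times a polynomial in the bit length of $\omega$. Moreover:

(a) if $D$ is not significant, then $d(D)\le(\sqrt2+\eta)\,u(D)+\mu(D)$;

(b) for every $D$, $d(D)\le2u(D)$;

(c) if $D$ is significant, then $d(D)\le u(D)+2k\,(1+N/\gcd(R,S))$.

*Proof.* See Sections S1–S4 of the Supplementary Materials.

When $R=S$, the additive term in (c) is $6k$.

## 4 Results

### 4.1 Exact computation

In this section $k$ and $\omega$ are part of the input.

**Theorem 2.** Deciding whether $d(D)\le t$ is NP-complete, even for non-significant $D$ with $\mu(D)=0$.

*Proof.* See Section S5.

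### 4.2 Limits of approximation

We use the following hypothesis of Raghavendra and Steurer (2010); see also Raghavendra *et al.* (2012).

**Small-Set Expansion Hypothesis.** For every $\zeta>0$ there is $\delta\in(0,1/2]$ such that, given a $\Delta$-regular graph on $n$ vertices and $j=\delta n$, it is NP-hard to distinguish these cases:

- *Yes:* some set of $j$ vertices has at most $\zeta\Delta j$ edges leaving it.
- *No:* every set of $j$ vertices has at least $(1-\zeta)\Delta j$ edges leaving it.

**Theorem 3.** Assume this hypothesis and let $0<\eta<0.4$. It is NP-hard to approximate the neighbor distance

(a) within $\sqrt2-\eta$, for non-significant $D$ with $\mu(D)=0$;

(b) within $2-\eta$, for significant $D$;

(c) within $2-\eta$, for non-significant $D$, if only cases may be changed.

*Proof.* See Section S6.

Parts (a) and (b) match Theorem 1. Part (c) is the public control model of Yu and Ji (2014), and it is matched by $u_1$ computed with the controls held fixed.

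To see where $\sqrt2$ comes from, suppose that the alleles of interest all have natural label $c$, and that each control carries only one of them. There are three ways to lower $W$:

- Remove the case copies of a group of alleles that are paired only with each other. This gains $2c$ per participant, but such groups are hard to find.
- Remove the case copies of one allele. This gains about $c+c^2$ per participant.
- Remove the control copies of one allele. This gains $1-c$ per participant.

The ratio $2c/\max(c+c^2,\,1-c)$ is largest at $c=\sqrt2-1$, where it equals $\sqrt2$. With public controls the third option disappears, and the ratio tends to 2 as $c\to0$.

### 4.3 Privacy budget

Consider an $\epsilon$-differentially private test that reports every significant database with probability at least $1/2$. Say that it has *rate* $\rho$ if it reports every non-significant $D$ with $\mu(D)=0$ with probability at most $\frac12e^{-\rho\,d(D)}$.

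Applying the privacy inequality $d(D)$ times shows that this probability is at least $\frac12e^{-\epsilon d(D)}$. Adding Laplace noise to the exact signed distance attains the bound. So without limits on running time, the best rate is $\epsilon$.

**Theorem 4.** Let $0<\eta<0.4$ be fixed, and let $\epsilon$ be part of the input. There is a polynomial time test with rate $\epsilon/(\sqrt2+\eta)$. If the Small-Set Expansion Hypothesis holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial time test has rate $\epsilon/(\sqrt2-\eta)$ on all inputs.

*Proof.* See Section S7.

## 5 Conclusion

With many alleles, the pairing of copies within participants makes the neighbor distance hard to compute. Much of the resulting loss can be recovered by a score that keeps sensitivity one, and Theorems 3 and 4 show, conditionally, that the remaining loss is unavoidable.

These are worst-case results. The program defining $u_2$ is far too large to run, whereas $u_1$ and $u_3$ need only a dynamic program and small linear programs. Our hard instances use thresholds chosen by the reduction rather than conventional significance levels. Those in Theorem 3(b) have very unequal cohorts, and those in Theorem 4 have inverse polynomial $\epsilon$. We have also not determined whether the term $\mu$ can be removed from Theorem 1(a). A practical score with a guarantee near $\sqrt2$ would be a useful next step.

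# Supplementary Materials

## S1 Basic facts

Write $v^+=\max(v,0)$. By (1), $h$ is nondecreasing in each argument. Suppose $(x,y)$ and $(x',y')$ have natural labels $c$ and $c'$. Using $h(x,y)=cx=(1-c)y$, and the same identity for $(x',y')$, we get

$$h(x,y)-h(x',y')=cc'(x-x')+(1-c)(1-c')(y-y').\tag{3}$$

**Lemma S1.** If $D$ is not significant, then $d_0\le d\le d_0+\mu$. Also, for every set $G$ of participants,

$$d_0\le|G|+4\big(W(D\setminus G)-w\big)^++1.\tag{4}$$

*Proof.* If a significant $D'$ differs from $D$ on $F$, then $W(D\setminus F)\le W(D')\le w$. So $d_0\le d$.

Conversely, take $F$ attaining $d_0$ and $a\ne b$ attaining $\mu$. Add to $F$ the controls carrying $a$ and the cases carrying $b$. Give every case in the enlarged set genotype $aa$, and every control in it genotype $bb$. The terms of $W$ at $a$ and $b$ now vanish, and the other terms are at most their values in $D\setminus F$. So $d\le d_0+\mu$.

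For (4), note that while $W>0$ some allele occurs in both cohorts. Under its natural label, one of its copies has loss at least $1/4$. Deleting the carrier of that copy lowers $W$ by at least $1/4$. Repeat until $W\le w$. ∎

**Lemma S2.** On non-significant databases, $u_2$ satisfies the requirements of Definition 1. If $u_2(D)\le\gamma^{-2}$, then $u_2(D)=d_0(D)$.

*Proof.* An optimal deletion set with its natural labels gives a feasible point mass, so $u_2\le d_0\le d$. If $t=0$ were feasible, (1) and (2) would give $W(D)\le w$. Hence $u_2\ge1$.

Let $D'$ differ from $D$ in participant $e$. Take a $t$-feasible pseudo-distribution for $D$ and replace $z_e$ by the constant 1. Under each condition, the first sum in (2) grows by at most 1. The second sum does not grow, and no longer depends on the genotype of $e$. So $u_2(D')\le u_2(D)+1$.

Now suppose $t=u_2(D)\le\gamma^{-2}\le r$. Repeatedly condition on a new event $z_e=1$ of positive probability. By (2), this stops with a set $F$ of at most $t$ participants, all other indicators being zero almost surely. The second constraint and (1) then give $W(D\setminus F)\le w$. ∎

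## S2 From the relaxation to two deletion sets

For the rest of the proof of Theorem 1(a), let $D$ be non-significant and $t=u_2(D)>\gamma^{-2}$. Call an allele *rare* if $n_a\le\gamma^2t$, and *common* otherwise.

**Lemma S3.** There are deletion sets $F,F'$, labelings $s,s'$ and $q\in[0,1]$ such that:

1. $s$ and $s'$ agree at common alleles;
2. at rare alleles, $s$ is natural for $D\setminus F$ and $s'$ is natural for $D\setminus F'$;
3. $(1-q)|F|+q|F'|\le t$;
4. $L_q:=(1-q)L(F,s)+qL(F',s')\le w+4\gamma t$.

*Proof.* **Fixing the common labels.** Start with a $t$-feasible pseudo-distribution, and let $c_a$ be the natural labels of $D$. Under any condition, (2) shows that the expected loss of all participants, deleted or not, is at most $w+2t$. Since $W(D)>w$, equation (1) gives

$$\sum_an_a\,\mathbb E(s_a-c_a)^2<2t.\tag{5}$$

Suppose a common allele not yet conditioned on has, with positive probability, a label farther than $\gamma$ from $c_a$. Condition on that label, and repeat. Each such allele contributes more than $\gamma^4t$ to (5). So the process stops after fewer than $r$ steps, and (2) still holds.

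Replace the label of every remaining common allele by the constant $c_a$. By (1), the expected loss of all participants does not increase. The loss of each copy changes by at most $2\gamma$, so the expected loss of the deleted participants changes by at most $4\gamma t$. The common labels are now constants, and (2) holds for the resulting local distributions with $w_1=w+4\gamma t$ in place of $w$.

**Coupling the rare labels.** Draw one uniform $U\in(0,1)$, and let every label be the $U$-quantile of its marginal. This gives a genuine random labeling.

Fix $\theta\ge0$. By concavity, for $v\le v'$ and $o\le o'$,

$$\min(\theta,v+o)+\min(\theta,v'+o')\le\min(\theta,v+o')+\min(\theta,v'+o).$$

By uncrossing, the quantile coupling therefore minimizes the expectation of $\min(\theta,X+X')$ among all couplings of two finitely supported variables $X$ and $X'$.

The losses of a participant's two copies are both increasing in the labels, for a case, or both decreasing, for a control. So our labeling couples them in this optimal way, for every participant at once. Also $\min(\theta,\ell_e)\le\theta z_e+(1-z_e)\ell_e$. Summing over $e$, some labeling $s$ with the fixed common labels satisfies

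$$\sum_e\min(\theta,\ell_e(s))\le\theta t+w_1.$$

The left side equals $\theta|F|+L(F,s)$ for $F=\{e:\ell_e(s)>\theta\}$.

**Separation.** Consider the points $(|F|,L(F,s))$, where $s\in\mathcal Q^k$ has the fixed common labels. Their convex hull contains a point that is coordinatewise at most $(t,w_1)$. Otherwise a line with nonnegative normal would strictly separate them from $(t,w_1)$. A vertical line is ruled out by $F=\emptyset$, and every other such line by the previous paragraph.

We may take this point on the boundary of the polygon, so it is a mixture of two of the points. Making their rare labels natural can only lower their losses. ∎

## S3 Rounding

**Lemma S4.** In the setting of Lemma S3, some set $G$ satisfies

$$\psi(G):=|G|+4\big(W(D\setminus G)-L_q\big)^+\le\sqrt2\,t+32\gamma t.$$

This implies Theorem 1(a). Indeed, (4) and $L_q\le w+4\gamma t$ give

$$d_0\le\sqrt2\,t+48\gamma t+1\le(\sqrt2+\eta)t.$$

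Lemma S2 covers smaller $t$, and Lemma S1 passes from $d_0$ to $d$.

*Proof of Lemma S4.* Write $L=L(F,s)$ and $L'=L(F',s')$, and assume by symmetry that $|F|\le|F'|$. If $L\le L'$, or $|F|=|F'|$, or $q\in\{0,1\}$, then one of $F,F'$ has $\psi\le t$. Otherwise set

$$A=|F'\setminus F|,\qquad \beta A=|F\setminus F'|,\qquad C=|F\cap F'|,\qquad \tau=q+\beta(1-q),$$

$$\Phi=L-L'>0,\qquad \Lambda=\sum_{e\in F'\setminus F}\ell_e(s).$$

Then $0\le\beta<1$, $C+\tau A\le t$ and $L_q=L-q\Phi$. It suffices to find $G$ with

$$\psi(G)\le C+\sqrt2\,\tau A+32\gamma t.\tag{6}$$

We give two constructions, for a parameter $\kappa\in(0,1/2)$, and then choose between them.

**Clearing alleles.** We claim that if $\Lambda\le\kappa\Phi$, then some $G$ satisfies

$$\psi(G)\le C+A\Big(\beta+\frac{2q\kappa}{1-\kappa}\Big)+\gamma^2t.\tag{7}$$

Index by $i$ the $2A$ copies carried by $F'\setminus F$. Let $\lambda_i$ be the loss of copy $i$ under $s$, so that $\sum_i\lambda_i=\Lambda$. Give each copy a cap $b_i$ and a price $\pi_i$:

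- at a common allele, $b_i=\lambda_i$ and $\pi_i=4$;
- at a rare allele, $b_i=\sqrt{\lambda_i}$ and $\pi_i=1/\max(b_i,1-b_i)$.

Let $L_a$ and $L'_a$ be the contributions of allele $a$ to $L$ and $L'$. Then $L_a-L'_a\le\sum_{i\text{ at }a}b_i$. For common alleles this holds because the labels agree, and for rare alleles it follows from (3). Also $L_a-L_a'\le L_a$. We can therefore choose $\phi_i\in[0,b_i]$ with

$$\sum_i\phi_i=\Phi,\qquad \sum_{i\text{ at }a}\phi_i\le L_a\quad\text{for all }a.$$

Let $\Phi_0$ be the sum of the $\phi_i$ at rare alleles.

A rare allele with counts $(x,y)\neq(0,0)$ in $D\setminus F$ can be *cleared* by deleting its carriers in the cohort where it has fewer copies. This removes its term $L_a$ from $W$. The number of deletions is at most

$$\min(x,y)=\frac{L_a}{\max(s_a,1-s_a)}\le\gamma^2t,$$

so the cost per unit of $L_a$ is at most the price of its copies.

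Starting from $F$, clear rare alleles in increasing order of price until their terms total at least $q\Phi_0$. Compare this with the fractional choice that takes the amount $q\sum_{i\text{ at }a}\phi_i$ from each rare allele $a$. The greedy choice exceeds its cost by at most the cost of the last allele. So we delete at most $q\sum_{\text{rare}}\pi_i\phi_i+\gamma^2t$ further participants.

The resulting $G$ has $W(D\setminus G)\le L-q\Phi_0=L_q+q(\Phi-\Phi_0)$. Since common copies have price 4,

$$\psi(G)\le C+\beta A+q\sum_i\pi_i\phi_i+\gamma^2t.$$

Thus (7) follows by summing, over the $2A$ copies, the inequality

$$\pi_i\phi_i\le\frac{\kappa}{1-\kappa}+\frac{\lambda_i-\kappa\phi_i}{\kappa(1-\kappa)^2}.\tag{8}$$

It is enough to check (8) at $\phi_i=b_i$. For a common allele it follows from $\kappa(1-\kappa)\le1/4$. For a rare allele with $b=b_i\le1/2$, the right side minus the left side is

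$$\frac{(b-\kappa)\,[\,b(1-b)-\kappa(1-\kappa)\,]}{(1-b)\,\kappa(1-\kappa)^2}\ge0.$$

For $b\ge1/2$, the left side is constant in $b$ and the right side is increasing. This proves (7).

**Interpolating.** Define $p\in(0,q]$ by $q=p+\kappa p(1-p)$. We claim that if $\Lambda\ge\kappa\Phi$, then some $G$ satisfies

$$\psi(G)\le C+A\big(2p-p^2+\beta(1-p^2)\big)+32\gamma t.\tag{9}$$

For each rare allele, toss an independent coin with probability $p$ of heads. Use the label $s'_a$ on heads and $s_a$ on tails. Assign two distinct coins to each participant in $F\triangle F'$: the coins of its rare alleles, supplemented as needed by new independent coins with the same bias.

Now form $G$ as follows:

- delete all of $F\cap F'$;
- keep a participant of $F'\setminus F$ exactly when both its coins are tails;
- keep a participant of $F\setminus F'$ exactly when both its coins are heads;
- keep everyone else.

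Then $\mathbb E|G|=C+A(2p-p^2+\beta(1-p^2))$.

Let $Z\ge W(D\setminus G)$ be the total loss of the kept participants under the random labels. A participant outside $F\cup F'$ contributes $(1-p)\ell_e(s)+p\ell_e(s')$ in expectation. One in $F'\setminus F$ contributes $(1-p)^2\ell_e(s)$, and one in $F\setminus F'$ contributes $p^2\ell_e(s')$. Therefore

$$\mathbb EZ\le(1-p)L+pL'-p(1-p)\Lambda\le L-q\Phi=L_q.$$

To bound the variance, give the coin of a rare allele $a$ the weight $m_a$, the number of copies of $a$ in $F\triangle F'$. Give each supplementary coin weight 1. Every weight is at most $\gamma^2t$, and the weights total at most $3|F\triangle F'|\le6A$.

Flipping the coin of $a$ changes the contribution of $F\triangle F'$ by at most $2m_a$. It changes the contribution of the participants outside $F\cup F'$ by at most $m_a$. To see this, note that $s_a$ minimizes the loss at $a$ in $D\setminus F$ and $s'_a$ minimizes it in $D\setminus F'$. Each of these two databases has at most $m_a$ copies of $a$ beyond those outside $F\cup F'$, and each copy has loss in $[0,1]$.

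So every coin changes $Z$ by at most three times its weight. For a function of independent $p$-coins, the Efron–Stein inequality (Efron and Stein, 1981) bounds the variance by $p(1-p)$ times the sum of the squares of these maximal changes. Since $pA\le\tau A\le t$,

$$\operatorname{Var}Z\le p\cdot9\gamma^2t\cdot6A\le54\gamma^2t^2.$$

Hence $4\,\mathbb E(Z-L_q)^+\le32\gamma t$, and some outcome satisfies (9).

**Choosing a construction.** There are three cases.

*Case 1: $\tau\ge2/3$.* If $\Phi\le\frac{\sqrt2}{4}(1-\beta)A$, take $G=F$. Then

$$\psi(G)\le C+\beta A+4q\Phi\le C+\sqrt2\,\tau A.$$

Otherwise, start from $F'$ and restore $\lfloor(1-q)\Phi/2\rfloor$ participants of $F'\setminus F$. There are enough of them, since $\Phi\le\sum_ib_i\le2A$. Each adds at most 2 to the loss, which therefore stays at most $L_q$. Using $(1-q)(1-\beta)=1-\tau$,

$$\psi(G)\le C+A\Big(1-\frac{\sqrt2}{8}(1-\tau)\Big)+1\le C+\sqrt2\,\tau A+1.$$

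The last inequality holds at $\tau=2/3$ because $24\le17\sqrt2$, and hence for larger $\tau$. This gives (6).

In the remaining cases, one of (7) and (9) applies whatever $\kappa$ we choose. So it suffices to find $\kappa$ for which both

$$K=\beta+\frac{2q\kappa}{1-\kappa}\qquad\text{and}\qquad I=2p-p^2+\beta(1-p^2)$$

are at most $\sqrt2\,\tau$.

*Case 2: $\tau<2/3$ and $q\le1-1/\sqrt2$.* Take $\kappa=\sqrt2-1$. Then $K=\beta+\sqrt2q$. Also

$$\sqrt2q=2p-(2-\sqrt2)p^2\ge2p-p^2,$$

so $I\le\beta+\sqrt2q$. Finally, $\beta\le\sqrt2\beta(1-q)$, so both quantities are at most $\sqrt2\,\tau$.

*Case 3: $\tau<2/3$ and $q>1-1/\sqrt2$.* Take $\kappa=3/8$. Then

$$K=\beta+\tfrac65q,\qquad q=\frac{p(11-3p)}8,\qquad 1-q=(1-p)\big(1-\tfrac38p\big).$$

For fixed $q$, the quantities $K$, $I$ and $\tau$ are affine in $\beta$. It suffices to check $\beta=0$ and the value of $\beta$ at which $\tau=2/3$.

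At $\beta=0$ we have $\tau=q$ and $K\le\sqrt2q$. The inequality $I\le\sqrt2q$ is equivalent to

$$p\ge\frac{16-11\sqrt2}{8-3\sqrt2}=0.118\ldots,$$

which holds because $p\ge8q/11>0.2$.

At $\tau=2/3$ we have $1-\beta=1/(3(1-q))$ and $\sqrt2\,\tau>0.942$. By the inequality of arithmetic and geometric means,

$$K=\frac{11}5-\frac1{3(1-q)}-\frac65(1-q)\le\frac{11}5-2\sqrt{2/5}<0.936.$$

Expanding the geometric series gives $(1+p)/(1-\frac38p)\ge1+\frac{11}8p+\frac{33}{64}p^2$. Therefore

$$I=1+2p(1-p)-\frac{1+p}{3(1-\frac38p)}\le\frac23+\frac{37}{24}p-\frac{139}{64}p^2\le\frac23+\frac{1369}{5004}<0.941.$$

This proves (6) in every case. ∎

## S4 The remaining parts of Theorem 1

**Part (b).** Changing one copy changes one participant, and changing one participant changes at most two copies. So $\lceil d_1/2\rceil\le d\le d_1$, and $d_1$ changes by at most 2 between neighbors of the same status. Thus $u_1$ is a surrogate and $d\le2u_1$.

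Reaching counts $(x',y')$ requires changing exactly $\frac12(|x-x'|_1+|y-y'|_1)$ copies. To compute $d_1$, process the alleles in turn. For each triple consisting of the two partial totals and the partial $\ell_1$ distance, store the largest and smallest partial sums of $h$. There are $O(N^3)$ triples.

**Part (c).** On integer counts totaling at most $2N$ we have $\hat h=h$, so $1\le u_3\le d$. Setting $z_e=1$ for a changed participant $e$ preserves all constraints and raises $\sum z$ by at most 1. So $u_3$ satisfies Definition 1 on significant databases.

Take a solution $z,x',y'$ with $t=u_3(D)$. Put $g=\gcd(R,S)$, $v=(R,S)/g$ and $N_0=N/g$. Define

$$H(x,y)=x(S/N)^2+y(R/N)^2-\hat h(x,y).$$

Since $S/N\in\mathcal Q$, this function is convex, positively homogeneous and nonnegative, and it vanishes on multiples of $v$. With the cohort totals fixed, lowering $\sum_aH$ raises $\sum_a\hat h$.

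Write $(x'_a,y'_a)=m_av+f_a$, where $m_a\ge0$ and $f_a\ge0$ has a zero coordinate. Then $\sum_af_a=Pv$, where $P=2g-\sum_am_a$. Increasing $m_a$ cannot increase $H$, by subadditivity. Shrinking $f_a$ toward zero cannot increase it either, by convexity. We round as follows.

- If $P\ge k$, choose integer vectors $0\le f''_a\le f_a$ with sum $(\lfloor P\rfloor-k)v$. Choose integers $m''_a\ge m_a$ with sum $2g-\lfloor P\rfloor+k$. Both choices are possible because rounding $k$ numbers changes their sum by less than $k$.
- If $P<k$, take $f''_a=0$ and integers $m''_a\ge\lfloor m_a\rfloor$ with sum $2g$. Then every term of $H$ vanishes.

In both cases the integer table $m''_av+f''_a$ has the correct totals and has $W>w$. Its entries fall short of those of $(x',y')$ by at most $2kN_0$ in total.

The counts left by $z$ are given by $2k$ linear equations. Passing to a vertex of their solution set in $[0,1]^N$, we may assume that at most $2k$ entries of $z$ are fractional; the sum $\sum z$ is determined by the counts and is unchanged. Delete every participant with $z_e>0$. After at most $2kN_0$ further deletions, the remaining counts are dominated by the integer table. Assign genotypes to the deleted participants so as to complete that table. We have changed at most $t+2k+2kN_0$ participants, which proves (c).

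**Running time.** Since $|\mathcal Q|=O(N^2)$, the program for $u_2$ has $(kN)^{O(r)}$ variables and constraints. The program for $u_3$ has polynomial size. Each is solved for at most $N$ values of $t$. ∎

## S5 Proof of Theorem 2

Membership in NP is clear. We reduce from finding a clique of size $j\ge2$ in a $\Delta$-regular graph, $\Delta\ge1$. This is NP-hard, by complementing instances of independent set in cubic graphs (Garey and Johnson, 1979).

Put $t=j\Delta$ and $M=2\Delta t^2$. The alleles are the vertices, the edges and two symbols $\bullet,\circ$. The participants are:

- one *incidence case* $vf$ for each vertex $v$ and edge $f$ containing it;
- $\Delta$ controls $v\circ$ for each vertex $v$;
- $M-2$ cases $f\bullet$ and $M$ controls $f\circ$ for each edge $f$.

Vertices have counts $(\Delta,\Delta)$ and edges have counts $(M,M)$. The two symbols contribute nothing to $W$ and give $\mu=0$, so $d=d_0$.

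Delete at most $t$ participants. Suppose a vertex or edge allele loses $i$ case copies and $i'$ control copies, and has new natural label $c'$. By (3), its term in $W$ falls by $(c'i+(1-c')i')/2$.

For an edge, $|c'-\frac12|\le t/(2M)$. So the edges together gain at most $1/4$ per deleted edge copy, plus $t^2/(4M)=1/(8\Delta)$.

For a vertex, the gain is $(i+i')/2$ minus the deficit $(i(1-c')+i'c')/2$. As $c'$ has denominator at most $2\Delta$, the deficit is either zero or at least $1/(4\Delta)$. When $i'=0$, it is zero only for $i\in\{0,\Delta\}$.

Consequently, a total gain of at least $3t/4$ requires deleting exactly $t$ incidence cases, and these must be all the incidence cases at some set $T$ of $j$ vertices. Let $e(T)$ be the number of edges inside $T$, and put

$$\varphi_i=h(M,M)-h(M-i,M)=\frac{iM}{2(2M-i)}.$$

The gain from such a deletion is

$$t/2+t\varphi_1+(\varphi_2-2\varphi_1)\,e(T),$$

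where $\varphi_1>1/4$ and $\varphi_2>2\varphi_1$.

Choose $w$ so that $W(D)-w$ is this expression with $e(T)=\binom j2$. Then $0\le w<W(D)$, so $w$ corresponds to a valid threshold. We have $d(D)\le t$ exactly when the graph has a clique of size $j$. ∎

## S6 Proof of Theorem 3

Take an instance of the hypothesis; we may assume that $j$ is as large as we like. Replace each edge by $\nu$ parallel edges, for a large polynomially bounded $\nu$. Put $x=\nu\Delta$ and $V=jx$.

In the Yes case, some set $T$ of $j$ vertices is touched by at most $(1+\zeta)V/2$ edges.

In the No case, every set of $j$ vertices is touched by at least $(1-\zeta/2)V$ edges and spans at most $\zeta V/2$ edges. It follows that, for $M\ge1$, every set of at most $Mj$ vertices spans at most $M^2\zeta V$ edges. Smaller sets can be enlarged to size $j$. In a larger set, a random $j$-subset contains each spanned edge with probability at least $1/(2M^2)$.

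In all three reductions, the vertices are alleles and the edges are the cases.

**Parts (a) and (c).** Add two alleles $\bullet,\circ$. Fix $c_0\in(0,1/2)$, and add $y=\lceil xc_0/(1-c_0)\rceil$ controls $v\circ$ for each vertex $v$. No one carries $\bullet$, so $\mu=0$. Every vertex has natural label $c=y/(x+y)$, which tends to $c_0$ as $\nu$ grows. Set $w=W(D)-cV=cx(n-j)$.

In the Yes case, give genotype $\bullet\bullet$ to the cases touching $T$. This lowers $W$ by at least $j\,h(x,y)=cV$. Hence $d\le(1+\zeta)V/2$, and only cases were changed.

In the No case, suppose that deleting a set $F$ with $|F|\le V$ lowers $W$ by at least $cV$. Fix $M\ge2$, and call a vertex *heavy* if it loses more than $x/M$ case copies. There are at most $2Mj$ heavy vertices, so at most $4M^2\zeta V$ cases have both copies at heavy vertices.

Distribute the fall in $W$ among the deleted copies according to (3):

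- a control copy at a vertex receives at most $1-c$, and a copy of $\circ$ receives nothing;
- a case copy receives at most $c$;
- a case copy at a vertex that is not heavy receives at most $c^2M/(M-1)$, because the new label there is at most $y/(x-x/M+y)\le cM/(M-1)$.

Therefore

$$cV\le|F|\,\max\Big\{1-c,\ c+\frac{M}{M-1}c^2\Big\}+8M^2\zeta V.\tag{10}$$

For (a), take $c_0=\sqrt2-1$, so that $1-c_0=c_0+c_0^2=\sqrt2\,c_0$. Choose $M$ large, then $\zeta$ small, then $\nu$ large. By (10), the lower bound on $d/V$ in the No case is arbitrarily close to $1/\sqrt2$. The upper bound in the Yes case is arbitrarily close to $1/2$.

For (c), no control is deleted, so the term $1-c$ drops out of (10). The lower bound on $d/V$ then approaches $1/(1+c_0)$. Take $c_0$ small before choosing the other parameters.

**Part (b).** Use only the vertex alleles. Add $S=\lfloor(n-j)/2\rfloor$ controls with arbitrary genotypes, and let $\nu$ be a multiple of $2S$. Then $R/S=nx/(2S)$ is an integer larger than $x$. Set $\omega=S/R$.

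An allele that occurs among cases but not among controls contributes at least $\omega$ to $Y$. The controls carry at most $n-j$ distinct alleles. So $D$ is significant, and in every non-significant database at least $j$ alleles are absent from the cases. In the No case this gives $d\ge(1-\zeta/2)V$.

In the Yes case, enlarge $T$ to $n-2S\le j+1$ vertices. Change all controls and all cases touching $T$. We can do so in such a way that each of the other $2S$ alleles has $R/S$ case copies and one control copy. Then $Y=0$, so

$$d\le(1+\zeta)V/2+x+S.$$

Both $x/V=1/j$ and $S/V$ can be made arbitrarily small, so the gap approaches 2. ∎

## S7 Proof of Theorem 4

Add Laplace noise of scale $1/\epsilon$ to the signed score of Algorithm 1, and report significance if the result is at least 1. This test is $\epsilon$-differentially private. It reports a significant database with probability at least $1/2$, and a non-significant one with probability $\frac12e^{-\epsilon u(D)}$. Theorem 1(a) gives the stated rate.

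For the lower bound, the proof of Theorem 3(a) gives non-significant databases with $\mu=0$, together with a known number $t_0$, for which it is NP-hard to distinguish

$$d\le t_0\qquad\text{from}\qquad d\ge(\sqrt2-\eta/2)\,t_0.$$

Suppose a polynomial time test has rate $\epsilon/(\sqrt2-\eta)$, and run it with $\epsilon=1/t_0$. In the first case, privacy forces it to report significance with probability at least $\frac12e^{-1}$. In the second case, the probability is at most

$$\frac12\exp\Big(-\frac{\sqrt2-\eta/2}{\sqrt2-\eta}\Big).$$

These two bounds differ by a positive constant depending only on $\eta$. A constant number of independent runs therefore distinguishes the cases with bounded error, which gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
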